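# Consistency Decoding of the Erasure DNA Storage Channel at Polynomial Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-draw DNA storage channel with erasures, $M$ binary strands of length $L\approx\beta\log M$ are each read a random number $Q$ of times. A consistency decoder looks for the only codeword that explains every read. We determine the largest rate this decoder supports when the coverage may grow with $M$. The result holds for every erasure probability in $(0,1)$ and every $\beta>1$, provided that $(\log Q)/L$ has a limiting distribution with no atom at one critical value. The rate has a single-letter formula and a strong converse, and linear codes attain it. It is the zero-undetected-error capacity when $Q$ has full support. It becomes the Shannon capacity once a vanishing fraction of the strands is sufficiently over-amplified. The dense random generator matrices of Levick, Heckel and Shomorony are not always optimal here. For some parameters they achieve no positive rate under consistency decoding, while other linear codes reach the noiseless capacity.

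**Index Terms.** DNA storage, linear codes, zero-undetected-error capacity, coverage depth

## I. Introduction

A DNA storage system holds its data in an unordered pool of short strands. The pool is amplified and sequenced, so each strand yields an unpredictable number of noisy reads. The decoder is not told which strand produced which read.

Levick, Heckel and Shomorony [1] studied this system with erasure noise. There are $M$ strands of length $L=\beta\log M$, each is drawn $Q$ times, and each symbol of each draw is erased with probability $p$. For a fixed law of $Q$ and $\beta>2/(1-p)^2$, they showed that a scheme built on a uniformly random generator matrix achieves the capacity

$$\Pr(Q\ge1)\,\big(1-E[p^Q\mid Q\ge 1]-1/\beta\big).\tag{1}$$

Their decoder searches over clusterings of the reads for one that agrees with a codeword. Apart from a restriction on the number of clusters, it tests whether each read agrees with some strand of that codeword. We call this test, without the restriction, *consistency decoding*. It needs no channel statistics, it never returns a wrong message, and extra reads cannot hurt it.

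The authors of [1] ask what linear schemes achieve at higher noise. When $\beta(1-p)<1$, a typical read has fewer than $\log M$ unerased symbols, too few to identify its source. The natural remedy is deeper sequencing, and (1) suggests that every sequenced strand should then contribute the noiseless rate $1-1/\beta$.

We determine how far this remedy goes. Suppose that $(\log Q)/L$ converges in distribution to $T$, and that $T$ has no atom at a critical value $\tau_0$. Then the best rate of any code under consistency decoding is

$$C^*=\sup_{\tau>\tau_0}\ \Pr(T\ge\tau)\,R^*(1/\beta,\tau),\tag{2}$$

where $R^*$ is a maximum over three real parameters. Unlike (1), this is in general not an average of contributions from the different coverage levels. The code is designed for one level and gives up the strands below it.

Linear codes attain (2). At high noise, however, their codewords may have to be far from uniformly distributed. Our codes give every strand a constant-weight address that depends linearly on the message. We also show that no decoder can guarantee more than (2) from the limit $T$ alone, because a few over-amplified strands can hide all the remaining information.

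### A. Related literature

The shuffling-sampling model is developed in [2], and consistency was used for its single-draw erasure version in [3]. Multi-draw capacity results appear in [4], [5], and a low-complexity scheme in [6]. Liu and Raviv [7] recently settled the single-draw channel with substitution noise. These capacity results keep the coverage fixed. Lossy population recovery [8], [9] allows polynomially many reads, but it estimates an uncoded population from read frequencies.

The closest work on the decoding criterion is by Tamir, Weinberger and Guillén i Fàbregas [10]. They obtain an achievability bound for short strands by decoding each read with zero undetected error. For erasures their inner code has rate below $1-p$. We impose the criterion on the whole pool, use rare reads to distinguish more than $2^{(1-p)L}$ strands, and prove a matching converse. The benefit of constant composition in zero-undetected-error decoding is known for memoryless channels [11], [12], and constant-weight words are classical in error detection [13].

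Our converse borrows the fingerprint-and-container viewpoint of [14], [15]. Its combinatorial core, Lemma 2, is a sharp weighted relative of the DNF compression theorem of Lovett, Wu and Zhang [16]. We prove it by reduction to a two-point inequality, in the manner of Bonami [17]. The proofs below do not rely on the results of these papers.

## II. Main Result

Logarithms are base 2, and "w.h.p." means with probability tending to 1 as $M\to\infty$. Fix $p\in(0,1)$ and $\beta>1$, and write $\bar p=1-p$ and $r=1/\beta$.

A codeword consists of $M$ strands in $\{0,1\}^L$, where $L/\log M\to\beta$. The numbers of draws of the strands are independent copies of $Q$. Every draw passes independently through a binary erasure channel with erasure probability $p$. The output is the multiset of the resulting reads. A code of rate $R$ has $2^{MLR}$ messages, and error probabilities are averaged over a uniform message. A *linear code* is an entire subspace of $\mathbb F_2^{ML}$.

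The law of $Q$ may depend on $M$. It has *profile* $T$ if $(\log Q)/L$ converges in distribution to $T$ on $[-\infty,\infty)$, with $\log 0=-\infty$. For example, $Q\sim\mathrm{Poisson}(M^\alpha)$ with $\alpha>0$ has the constant profile $\alpha/\beta$.

A string is *consistent* with a read if they agree on the unerased positions. A codeword is consistent with the output if each read is consistent with at least one of its strands. The *consistency decoder* returns a message if it is the only one with a consistent codeword, and otherwise declares failure.

Suppose that $\Pr(Q=n)>0$ for all $n\ge0$. Then an output has positive probability exactly under the consistent codewords. In this case the consistency decoder is the best decoder that never returns a wrong message, and its largest rate is the zero-undetected-error capacity.

Let $h$ be the binary entropy and $D(\cdot\|\cdot)$ the binary relative entropy. Put $d(\sigma)=D(\sigma\|\bar p)$ for $\sigma\ge\bar p$, and $d(\sigma)=0$ otherwise. A *design* is a triple $(\lambda,\theta,\sigma)\in[0,1]\times[0,\frac12]\times[0,1]$, with

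$$\begin{aligned}
\mathsf{rate}&=(1-\lambda)(1-\sigma),\\
\mathsf{index}&=\lambda h(\theta)+(1-\lambda)\sigma,\\
\mathsf{cost}&=\lambda\theta\log(1/\bar p)+(1-\lambda)d(\sigma).
\end{aligned}$$

Define

$$R^*(\rho,\tau)=\max\{\mathsf{rate}:\ \mathsf{index}\ge\rho,\ \mathsf{cost}\le\tau\},\qquad
\tau_0=\min\{\mathsf{cost}:\ \mathsf{index}\ge r\},$$

where an empty maximum is 0. Let $C^*$ be given by (2).

**Theorem 1.** *Let $Q$ have profile $T$, with $\Pr(T=\tau_0)=0$.*

*(a) Every rate below $C^*$ is achieved by linear codes with the consistency decoder.*

*(b) At any fixed rate above $C^*$, the success probability of the consistency decoder tends to 0 for every sequence of codes.*

*(c) Modify the channel so that each strand, independently with probability $1/L$, receives $\mathrm{Poisson}(\Lambda)$ extra draws. If $\Lambda=\Lambda(M)$ is large enough, then (b) holds for every decoder, and the Shannon capacity equals $C^*$. If $E[Q]$ is polynomially bounded in $M$, a polynomial $\Lambda$ suffices.*

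The modification in (c) preserves the profile. So $C^*$ is also the smallest Shannon capacity among all draw laws with profile $T$.

To interpret a design, split each strand into an address of length $\lambda L$ and relative weight $\theta$, followed by a payload. A read that shows all the ones of the address determines the address, because its weight is known. If the read also shows a fraction $\sigma$ of the payload, it supplies $L\cdot\mathsf{index}$ bits with which to identify its source. Such reads have probability about $2^{-L\cdot\mathsf{cost}}$.

The construction of [1] has no address part, and this limits it.

**Theorem 2.** *Let $Q$ have profile $T$. Consider a random code whose stored codeword is uniform on $\{0,1\}^{ML}$ up to $o(1)$ in total variation, as in [1] or in i.i.d. uniform random coding. At any fixed rate above*

$$(1-r)\Pr\big(T\ge d(r)\big),$$

*its average success probability under consistency decoding tends to 0. On the channel of Theorem 1(c), the same holds for every decoder.*

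The following proposition, proved in Appendix B, compares the two theorems.

**Proposition 1.** *Suppose that $\beta^2\bar p<1$, and let $\tau_1=D(r\|\bar p)-D(r\|\sqrt{\bar p})$. Then $\tau_0<\tau_1<d(r)$. We have $0<R^*(r,\tau)<1-r$ for $\tau_0<\tau<\tau_1$, and $R^*(r,\tau)=1-r$ for $\tau\ge\tau_1$.*

For $\beta^2\bar p<1$ and a constant profile $\tau$, the rates under consistency decoding are therefore as follows.

| Coverage exponent | Best codes (linear) | Dense random generator matrix |
|---|---|---|
| $\tau<\tau_0$ | $0$ | $0$ |
| $\tau_0<\tau<\tau_1$ | $R^*(r,\tau)\in(0,1-r)$ | $0$ |
| $\tau_1\le\tau<d(r)$ | $1-r$ | $0$ |
| $\tau>d(r)$ | $1-r$ | $1-r$ |

The last entry follows from Section III with the design $(0,0,r)$.

For instance, take $p=3/4$, $\beta=4/3$ and $Q\sim\mathrm{Poisson}(M)$. Then $\tau=0.75$ lies between $\tau_1\approx0.604$ and $d(r)\approx0.792$. The zero-undetected-error capacity is the noiseless value $1/4$, while the dense ensemble achieves no positive rate under this criterion.

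We will use two regularity properties of $R^*$. In the variables $(\lambda,\lambda\theta,(1-\lambda)\sigma)$, $\mathsf{rate}$ is affine, $\mathsf{index}$ is concave and $\mathsf{cost}$ is convex. So $R^*(r,\cdot)$ is concave and nondecreasing on $[\tau_0,\infty)$, hence continuous on $(\tau_0,\infty)$. Also, $R^*$ is upper semicontinuous in $(\rho,\tau)$, because the set of designs is compact.

## III. Achievability via Linear Codes

Let $0<R<C^*$. Choose $\tau>\tau_0$ with $R<\pi R^*(r,\tau)$, where $\pi=\Pr(T\ge\tau)$. By continuity, some design has $\mathsf{index}\ge r$, $\mathsf{cost}<\tau$ and $\pi\cdot\mathsf{rate}>R$. It must have $\lambda<1$ and $\sigma<1$. After increasing $\sigma$ slightly,

$$\mathsf{index}>r,\qquad \mathsf{cost}<\tau,\qquad \pi\cdot\mathsf{rate}>R,\qquad 0<\sigma<1.\tag{3}$$

### A. Code construction

Let $L_1=\lfloor\lambda L\rfloor$, $L_2=L-L_1$ and $b=\lceil\frac12\log L\rceil$. A message is a vector $\mathbf t\in\mathbb F_2^B$ with $B=\lceil MLR\rceil$. Let $\mathbf a$ be its first $b$ bits.

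*Addresses.* Form the Hadamard codeword $(\langle\mathbf a,\mathbf c\rangle)_{\mathbf c\in\mathbb F_2^b}$, repeat it $\lfloor2\theta L_1/2^b\rfloor$ times, and pad it with zeros to length $L_1$. This is possible because $\theta\le\frac12$. The resulting word is linear in $\mathbf a$, and it has the same weight $k=\theta L_1-O(\sqrt L)$ for every $\mathbf a\ne0$. The address of strand $i$ is this word with its coordinates permuted by $\Pi_i$. The permutations $\Pi_1,\dots,\Pi_M$ are independent and uniform.

*Payloads.* Let $\mathbf G$ be an independent uniform $ML_2\times B$ binary matrix. Cut $\mathbf{Gt}$ into $M$ payloads of length $L_2$.

For every choice of the permutations and of $\mathbf G$, this encoder is linear.

For fixed $\mathbf a\neq0$, the addresses are i.i.d. uniform words of weight $k$. Put

$$g=L^2\max\Big\{1,\ M\Big/\binom{L_1}{k}\Big\}.$$

By the Chernoff bound, a given address occurs more than $g$ times with probability at most $2^{-g}\le2^{-L^2}$. A union bound over $\mathbf a$ and the address shows that, w.h.p., no codeword has more than $g$ strands with the same weight-$k$ address. Codewords with $\mathbf a=0$ satisfy this trivially, since either $k>0$ or $g\ge M$. Fix permutations with this property. By (3), there is a constant $c>0$ such that, for large $M$,

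$$g\le2^{\sigma L_2-cL}.\tag{4}$$

### B. Error analysis

W.h.p. the stored message $\mathbf t$ has $\mathbf a\ne0$. Fix such a message. Its payloads are i.i.d. uniform.

Call a read *good* if it shows all $k$ ones of the address and at least $\sigma L_2$ payload symbols. Every address in the code has weight $0$ or $k$. So a strand of any codeword that is consistent with a good read has the same address as the source of that read.

A read is good with probability $2^{-L(\mathsf{cost}+o(1))}$. Call a strand *active* if it has at least $K=L^2$ good reads, and *keep* the first $K$ of them. Since $\mathsf{cost}<\tau$, the strands are active independently with probability at least $\pi-o(1)$. Hence w.h.p. at least $(\pi-o(1))M$ strands are active.

Condition on the set of active strands. The unerased payload positions of the kept reads form independent sets, each uniform given its size. These sets are independent of the payloads. Put $n=\lceil\sqrt L\rceil$ and $\Delta=L^{2/3}$. The following three statements hold w.h.p.

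1. *For every address $u$ and payload $z$, fewer than $n$ active strands with address $u$ have a kept read consistent with $(u,z)$.* The failure probability is at most $2^L(gK2^{-\sigma L_2})^n$, which vanishes by (4).

2. *For every active strand, and every $z$ at Hamming distance more than $\Delta$ from its payload, fewer than $n$ of its kept reads have a payload part consistent with $z$.* A kept read erases all the differing positions with probability at most $(1-\sigma)^\Delta$. So the failure probability is at most $M2^L\big(K(1-\sigma)^\Delta\big)^n\to0$.

3. *All but $o(M)$ strands are isolated*, meaning that no other strand with the same address has a payload within distance $2\Delta$. A given strand fails to be isolated with probability at most $g2^{-L_2+o(L)}\to0$, and Markov's inequality applies.

Assume these statements, and suppose that the codeword of some $\mathbf t'\neq\mathbf t$ is consistent with the output. Statement 1 rules out $\mathbf t'=0$, whose strands are all equal.

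A *partner* of a stored strand is a strand of $\mathbf t'$ with the same address and a payload within distance $\Delta$. By statements 1 and 2, each strand of $\mathbf t'$ explains at most $n^2$ kept reads from strands of which it is not a partner. All kept reads must be explained. So at most $Mn^2/K=o(M)$ active strands have no partner. Two isolated strands cannot share a partner. It follows that $M'=(\pi-o(1))M$ stored strands have distinct partners.

We bound the probability of this last event without conditioning on statements 1–3. For $\mathbf t'\notin\{0,\mathbf t\}$, the vector $\mathbf{Gt}'$ is uniform and independent of $\mathbf{Gt}$. There are at most $2^M$ choices of the $M'$ stored strands, and at most $g$ choices of partner for each. By (4), the probability is at most

$$2^M\big(g\,2^{-L_2+o(L)}\big)^{M'}\le2^{-ML(\pi\cdot\mathsf{rate}-o(1))}.$$

By (3), the sum of this bound over the $2^B$ messages tends to 0. Some choice of $\mathbf G$ therefore has vanishing failure probability. That encoder is injective, since a linear encoder with a nonzero kernel fails on every message. This proves Theorem 1(a). ∎

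## IV. Converse

We show that a small random sample of the strands, together with the strands whose reads it cannot explain, determines the message. We then count the possibilities for this pair.

For $S\subseteq[L]$, let $[x,S]$ be the subcube of strings that agree with $x$ on $S$. From now on, $S$ is a random set that contains each coordinate independently with probability $\bar p$. We identify a read of $x$ with $[x,S]$.

### A. Sets whose elements are easy to distinguish

The next inequality is proved in Appendix A. The two terms of the maximum correspond to addresses and payloads.

**Lemma 1.** *Let $1<s<m$ and*

$$\Gamma=\max\big\{1+\bar p^{1/m},\ 2(\bar p+p2^{-s})^{1/m}\big\}.$$

*Every $A\subseteq\{0,1\}^L$ satisfies*

$$\sum_{x\in A}\Big(E\,\big|A\cap[x,S]\big|^{-s}\Big)^{1/m}\le\Gamma^L.$$

**Lemma 2.** *Let $\rho>0$, $\tau\ge0$ and $A\subseteq\{0,1\}^L$. Suppose that every $x\in A$ satisfies*

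$$\Pr\big(|A\cap[x,S]|\le2^{-\rho L}|A|\big)\ge2^{-\tau L}.$$

*Then $|A|\le2^{L(\rho+R^*(\rho,\tau))}$.*

*Proof.* Assume that $A\neq\emptyset$ and write $|A|=2^{L(\rho+\ell)}$. Let $\mathcal K$ be the set of triples $(\ell',\rho',\tau')$ for which some design has $\mathsf{rate}\ge\ell'$, $\mathsf{index}\ge\rho'$ and $\mathsf{cost}\le\tau'$. This set is closed and convex. It suffices to show that $(\ell,\rho,\tau)\in\mathcal K$.

If not, there are $c_1,c_2,c_3\ge0$ with

$$c_1\ell+c_2\rho-c_3\tau>\max_{\text{designs}}\,(c_1\mathsf{rate}+c_2\mathsf{index}-c_3\mathsf{cost}).$$

Both sides are continuous in the coefficients, so we may take all three positive and normalize $c_3=1$. Put $m=c_2$ and $s=c_2-c_1<m$. Optimizing over $\theta$ with $\lambda=1$, and over $\sigma$ with $\lambda=0$, gives

$$(m-s)\ell+m\rho-\tau>\max\Big\{m\log(1+\bar p^{1/m}),\ \ m-s+\log\big(p+\bar p\,2^{\max(s,0)}\big)\Big\}.\tag{5}$$

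Suppose that $s>1$. The right side of (5) is then $m\log\Gamma$. Each expectation in Lemma 1 is at least $2^{-L(\tau+s\ell)}$. So that lemma gives $\rho+\ell-(\tau+s\ell)/m\le\log\Gamma$, contradicting (5).

Suppose that $s\le1$. The left side of (5) equals $(m-s)(\ell+\rho)+s\rho-\tau$, and $\ell+\rho\le1$. We obtain a contradiction once we show that

$$s\rho-\tau\le\log\big(p+\bar p\,2^{\max(s,0)}\big).$$

This is clear for $s\le0$. For $0<s\le1$, let $x$ be uniform on $A$. Given $S$, the mean of $|A|/|A\cap[x,S]|$ is the number of patterns that $A$ shows on $S$, which is at most $2^{|S|}$. Jensen's inequality now yields

$$2^{L(s\rho-\tau)}\le E\Big[\big(|A|/|A\cap[x,S]|\big)^s\Big]\le E\,2^{s|S|}=(p+\bar p2^s)^L.\qquad∎$$

### B. Counting the visible strands

Fix a codeword. *Mark* each strand independently with probability $1/L$, independently of the reads, and let $Z$ be the multiset of marked strands. A subcube is *free* if it contains no member of $Z$. A strand is *visible* if at least one of its reads is free. Let $V$ be the multiset of visible strands.

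We will use the following count. For $v\le M$ and $a\ge0$, the number of multisets of size $v$ from a set of at most $M2^{La}$ elements is at most

$$\big(2eM2^{La}/v\big)^v\le e^{2M}\,2^{vLa}.\tag{6}$$

**Lemma 3.** *Under the assumptions of Theorem 1, for every $\delta>0$ there is a family $\mathcal F$ of pairs of multisets such that $\log|\mathcal F|\le ML(C^*+\delta)$ for large $M$, and $(Z,V)\in\mathcal F$ w.h.p., uniformly over all codewords in $\{0,1\}^{ML}$.*

*Proof.* Fix $\eta\in(0,r)$ and put $\rho=r-\eta$.

*Step 1: sets determined by $Z$.* Let $f(x)$ be the probability that $[x,S]$ is free. Either $f(x)=0$ or $f(x)\ge\bar p^L$. So the strings with $f(x)>0$ are partitioned by the sets

$$U_j=\{x:\ 2^{-j\eta L}<f(x)\le2^{-(j-1)\eta L}\},\qquad 1\le j\le J:=\lfloor\eta^{-1}\log(1/\bar p)\rfloor+1.$$

Start with $A=U_j$. While some free subcube contains more than $2^{-\rho L}|A|$ points of $A$, delete those points from $A$, choosing the first such subcube in a fixed order. The process ends after at most $\lceil L2^{\rho L}\rceil$ steps. Call the final set $A_j$. It depends only on $Z$.

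Every free subcube contains at most $2^{-\rho L}|A_j|$ points of $A_j$. Lemma 2 therefore applies with $\tau=j\eta$. Since $2^{\rho L}\le M$ for large $M$,

$$|A_j|\le M2^{LR_j},\qquad\text{where }R_j=R^*(\rho,j\eta).\tag{7}$$

*Step 2: few visible strands lie outside these sets.* W.h.p. $|Z|\le2M/L$. A subcube containing more than $L^3$ strands is free with probability at most $e^{-L^2}$, and there are $3^L$ subcubes. So w.h.p. each free subcube contains at most $L^3$ strands. Every visible strand lies in some $U_j$. Hence, for large $M$, at most $J\lceil L2^{\rho L}\rceil L^3\le M/L$ members of $V$ lie outside $\bigcup_jA_j$.

*Step 3: the visible strands inside these sets.* Condition on the marks. Let $M_j$ be the number of strands in $A_j$, and let $v_j$ be the number of these that are visible. They are visible independently, each with probability at most

$$\Pr\big(Q\ge2^{(j-2)\eta L}\big)+2^{-\eta L}\le\pi_j+o(1),\qquad\text{where }\pi_j=\Pr\big(T\ge(j-2)\eta\big).$$

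By Hoeffding's inequality, w.h.p. $v_j\le\pi_jM_j+o(M)$ for all $j$. Put $C_\eta=\max_j\pi_jR_j$. Since $\sum_jM_j\le M$, w.h.p.

$$\sum_jv_jR_j\le M(C_\eta+\eta).\tag{8}$$

*Step 4: counting.* Let $\mathcal F$ consist of the pairs with $|V|\le M$ that satisfy (8), have $|Z|\le 2M/L$, and have at most $M/L$ members of $V$ outside $\bigcup_jA_j$. There are $2^{O(M)}$ choices for $Z$, for these outside members, and for the numbers $v_j$. By (6)–(8),

$$\log|\mathcal F|\le ML(C_\eta+\eta)+O(M),$$

where the implied constant depends on $\eta$.

It remains to show that $\limsup_{\eta\to0}C_\eta\le C^*$. Take a sequence attaining the limit superior along which the maximizing $j\eta$ converges, say to $\tau$. By upper semicontinuity, the limit is at most $\Pr(T\ge\tau)R^*(r,\tau)$. This is 0 if $\tau<\tau_0$, and at most $C^*$ if $\tau>\tau_0$. If $\tau=\tau_0$, it is again at most $C^*$, because $R^*(r,\cdot)$ is nondecreasing and $T$ has no atom at $\tau_0$. ∎

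### C. Proofs of the converse statements

Consider any rule, possibly randomized, that guesses the message from $(Z,V)$. For each pair in $\mathcal F$, the probabilities of the different guesses sum to at most 1. So the rule succeeds with probability at most

$$|\mathcal F|\,2^{-MLR}+\Pr\big((Z,V)\notin\mathcal F\big).\tag{9}$$

By Lemma 3, this tends to 0 when $R>C^*$.

*Proof of Theorem 1(b).* A read that is not free contains a member of $Z$. A free read contains its source, which is in $V$. Thus every codeword that includes all the strings of $Z$ and $V$ is consistent with the output. When the consistency decoder succeeds, only the stored message has such a codeword, so it can be recovered from $(Z,V)$. Now apply (9). ∎

*Proof of Theorem 1(c).* Choose $N\ge1$ so that w.h.p. there are at most $N$ ordinary reads. If $E[Q]<\infty$, one may take $N=1+LM\,E[Q]$. Let

$$\Lambda\ge LN^2\min(p,\bar p)^{-L}.$$

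Take the marked strands to be those selected for extra draws, and define $V$ from the ordinary reads.

Given the marks, the numbers of extra reads equal to the different subcubes are independent Poisson variables. For a subcube that is not free, the mean is at least $LN^2$. If $P\sim\mathrm{Poisson}(\mu)$, the total variation distance between $P$ and $P+1$ is $\frac12E|P/\mu-1|\le\mu^{-1/2}$. So deleting all ordinary reads that are not free changes the output law by at most $L^{-1/2}+o(1)$, for every codeword.

The remaining output consists of the extra reads and the free ordinary reads. Condition on the codeword, the marks, and which strands are visible. The law of the extra reads is determined by $Z$. The collections of free reads from the visible strands are independent of the extra reads and of one another. For a visible strand $x$, the law of its collection depends only on $x$ and $Z$.

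The remaining output can therefore be simulated from $(Z,V)$, and (9) bounds the success probability of every decoder up to $o(1)$. The modified channel still has profile $T$, so part (a) gives the matching achievability. ∎

*Proof of Theorem 2.* At a cost of $o(1)$, assume that the stored strands are i.i.d. uniform. Fix $\eta\in(0,r)$ and let $\rho=r-\eta$. A subcube with at most $\rho L$ fixed coordinates is free with probability at most $(1-2^{-\rho L}/L)^M$. By a union bound, w.h.p. no such subcube is free.

A visible strand must then have a read with more than $\rho L$ unerased symbols. Each read has this property with probability at most $2^{-Ld(\rho)}$. As in Step 3 above, w.h.p.

$$|V|\le M\big(\Pr(T\ge d(\rho)-\eta)+\eta\big).$$

Let $\mathcal F$ consist of the pairs that satisfy this bound, $|V|\le M$ and $|Z|\le2M/L$. By (6) with $a=1-\rho$,

$$\log|\mathcal F|\le ML(1-\rho)\big(\Pr(T\ge d(\rho)-\eta)+\eta\big)+O(M).$$

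The two preceding reductions to (9) hold for each code in the ensemble. Average them over the ensemble and let $\eta\to0$. ∎

## V. Discussion

Under the assumptions of Theorem 1, linearity costs nothing in consistency decoding. What can fail is the use of uniformly distributed codewords. A uniform pool covers every subcube whose codimension is at most $(1-\eta)\log M$, so reads of that size exclude nothing. Constant-weight addresses leave many such subcubes empty. Lemma 2 shows that no other structure gives a better exponent.

Three questions are not answered here. First, without the over-amplified strands of Theorem 1(c), a decoder can exploit read frequencies, and we prove only that the Shannon capacity is at least $C^*$. Second, Theorem 1 excludes profiles with an atom at $\tau_0$. In particular, it excludes fixed coverage with $\beta(1-p)\ge1$, where $\tau_0=0$ and the actual draw counts matter, as they do in (1). Third, like the decoder of [1], ours uses exhaustive search, and we make no claim about efficient decoding.

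## Appendix A: Proof of Lemma 1

Put $\gamma=s/m\in(0,1)$ and $\kappa=\bar p^{1/m}$. Define a continuous function $\psi$ on $[0,1]$ by $\psi(0)=0$ and

$$\psi(v)^{1-\gamma}=\big((\bar p+pv^s)^{1/m}-\kappa\big)\,v^{-\gamma}.$$

**Lemma 4.** *If $v_0,v_1\ge0$ and $v_0+v_1\le1$, then $\big(\psi(v_0)+\psi(v_1)\big)^{1-\gamma}\le\Gamma-2\kappa$.*

*Proof.* Direct substitution gives

$$\Gamma-2\kappa=\max\{\psi(1),\,2\psi(\tfrac12)\}^{1-\gamma}.$$

So it suffices to show that $\psi$ is increasing and that $\psi(v)+\psi(1-v)$ has no local maximum in $(0,\frac12)$.

Let $\omega=1/m\in(0,1)$, and change variables to $y=y(v)=\ln(1+pv^s/\bar p)$. Then

$$y'(v)=\frac{s(1-e^{-y})}{v},\qquad
\psi^{1-\gamma}=\frac{\kappa(e^{\omega y}-1)}{v^{\gamma}},\qquad
(\psi^{1-\gamma})'=\frac{\gamma\kappa\,(1-e^{-(1-\omega)y})}{v^{1+\gamma}}.$$

In particular, $\psi'>0$. Write $\varphi(y)=\ln(1-e^{-y})$, so that $\ln v=(\varphi(y)+y)/s+\text{const}$. From $\psi'=\psi^\gamma(\psi^{1-\gamma})'/(1-\gamma)$ we obtain

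$$(1-\gamma)\ln\psi'(v)=\Phi(y)+\text{const},$$

where

$$\Phi(y)=\gamma\varphi(\omega y)+(1-\gamma)\varphi((1-\omega)y)-\varphi(y)/s+(\gamma\omega-1/s)\,y.$$

Both of the functions

$$y\varphi'(y)=\frac{y}{e^y-1},\qquad y^3\varphi'''(y)=\frac{y^3\cosh(y/2)}{4\sinh^3(y/2)}$$

are positive and decreasing on $(0,\infty)$. For the second, the logarithmic derivative is $3/y-(2+\cosh y)/\sinh y$. This is negative because $y(2+\cosh y)>3\sinh y$, as a comparison of Taylor coefficients shows. Hence, for $0<a<1$,

$$a\varphi'(ay)\ge\varphi'(y),\qquad a^3\varphi'''(ay)\ge\varphi'''(y).$$

These inequalities have two consequences.

(i) We have $\Phi'''\ge(1-1/s)\varphi'''>0$, so $\Phi'$ is strictly convex on $(0,\infty)$. It has a finite limit at infinity, so it is also decreasing.

(ii) Up to a constant, $\Phi(y)-\ln y'(v)$ equals

$$\gamma\varphi(\omega y)+(1-\gamma)\varphi((1-\omega)y)-\varphi(y)+\gamma\omega y,$$

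which is increasing in $y$.

Now let $v\in(0,\frac12)$ be a critical point, so that $\psi'(v)=\psi'(1-v)$. Put $y_1=y(v)$ and $y_2=y(1-v)$. Then $y_1<y_2$ and $\Phi(y_1)=\Phi(y_2)$. By (ii), $y'(v)>y'(1-v)$. By (i),

$$0=\int_{y_1}^{y_2}\Phi'<\frac{y_2-y_1}{2}\big(\Phi'(y_1)+\Phi'(y_2)\big).$$

Since $\Phi'$ is decreasing, it follows that $\Phi'(y_1)>0$. Therefore

$$(1-\gamma)\frac{\psi''(v)+\psi''(1-v)}{\psi'(v)}
=\Phi'(y_1)y'(v)+\Phi'(y_2)y'(1-v)
\ge y'(1-v)\big(\Phi'(y_1)+\Phi'(y_2)\big)>0.$$

So every critical point in $(0,\frac12)$ is a strict local minimum. ∎

*Proof of Lemma 1.* For $w:\{0,1\}^L\to(0,\infty)$, let $w[x,S]$ be the total weight of $[x,S]$, and define

$$F_w(x)=E\big[(w(x)/w[x,S])^s\big].$$

We prove by induction on $L$ that

$$\sum_xF_w(x)^{1/m}\le\Gamma^L.\tag{10}$$

The lemma follows by taking $w=\mathbf 1_A+\epsilon$, keeping only the terms with $x\in A$, and letting $\epsilon\to0$.

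The case $L=0$ is trivial. For the inductive step, let $w_j=w(j,\cdot)$ for $j\in\{0,1\}$, and let $\bar w=w_0+w_1$. Fix $x\in\{0,1\}^{L-1}$. Write $F_j=F_{w_j}(x)$, $\bar F=F_{\bar w}(x)$ and $u_j=w_j(x)/\bar w(x)$. Conditioning on whether the first coordinate is erased gives

$$F_w(j,x)=\bar pF_j+p\,u_j^s\bar F.$$

For every set $S$ of the remaining coordinates,

$$\frac{\bar w[x,S]}{\bar w(x)}=u_0\frac{w_0[x,S]}{w_0(x)}+u_1\frac{w_1[x,S]}{w_1(x)}.$$

The reverse Minkowski inequality with exponent $-s$ therefore gives

$$\bar F^{-1/s}\ge u_0F_0^{-1/s}+u_1F_1^{-1/s}.$$

In other words, the numbers $v_j=u_j(\bar F/F_j)^{1/s}$ satisfy $v_0+v_1\le1$.

We have $F_w(j,x)=F_j(\bar p+pv_j^s)$ and $F_j^{1/m}=\bar F^{1/m}(u_j/v_j)^\gamma$. By the definition of $\psi$,

$$F_w(j,x)^{1/m}=\kappa F_j^{1/m}+\bar F^{1/m}u_j^\gamma\,\psi(v_j)^{1-\gamma}.$$

Sum over $j$. Since $u_0+u_1=1$, Hölder's inequality and Lemma 4 give

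$$\sum_jF_w(j,x)^{1/m}\le\kappa F_0^{1/m}+\kappa F_1^{1/m}+(\Gamma-2\kappa)\bar F^{1/m}.$$

The three coefficients are nonnegative and sum to $\Gamma$. Summing over $x$ and applying the induction hypothesis to $w_0$, $w_1$ and $\bar w$ proves (10). ∎

## Appendix B: Proof of Proposition 1

The assumption says that $r>\sqrt{\bar p}$, so $\tau_1<d(r)$. Every design with $\mathsf{index}\ge r$ satisfies

$$\mathsf{rate}=1-\mathsf{index}-\lambda(1-h(\theta))\le1-r.$$

Equality holds exactly when $\lambda\theta=\lambda/2$ and $\lambda+(1-\lambda)\sigma=r$.

The function $\chi(\sigma)=D(\sigma\|\bar p)-D(\sigma\|\sqrt{\bar p})$ is affine and increasing, and $\chi(\bar p)<0$. Hence $\chi\le d$ on $[0,1]$, with equality at $\sqrt{\bar p}$. Also, $\chi(1)=\frac12\log(1/\bar p)$. A design with $\mathsf{index}\ge r$ and rate $1-r$ thus has

$$\mathsf{cost}\ge\lambda\chi(1)+(1-\lambda)\chi(\sigma)=\chi(r)=\tau_1.$$

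Equality is attained at $\theta=\frac12$, $\sigma=\sqrt{\bar p}$ and $\lambda=(r-\sigma)/(1-\sigma)\in(0,1)$. So $R^*(r,\tau)=1-r$ if and only if $\tau\ge\tau_1$.

In this design, lower $\theta$ by a small $\epsilon$. The cost falls by $\Theta(\epsilon)$ and the index by $O(\epsilon^2)$. Raising $\sigma$ by $O(\epsilon^2)$ restores the index and adds $O(\epsilon^2)$ to the cost. Hence $\tau_0<\tau_1$. Concavity of $R^*(r,\cdot)$ on $[\tau_0,\tau_1]$ then gives $R^*(r,\tau)>0$ for $\tau>\tau_0$. ∎
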